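\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Per-Vehicle Regret Bounds for Learning-Based Task Offloading in Vehicular Edge Computing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a vehicular edge computing (VEC) system, a vehicle must learn which neighbor serves its tasks fastest while both the neighbors and the task sizes change. For the adaptive learning-based task offloading (ALTO) algorithm, Sun et al. bounded the regret under each variation separately. They conjectured a regret of $O(B\ln T)$ under both, where $T$ is the horizon and $B$ is the number of epochs with a fixed neighbor set. We prove the conjecture in a stronger form: each neighbor is charged once, in proportion to the logarithm of its own sojourn time. With boundedly many neighbors at a time, each visiting once, the regret is $O(B\ln(eT/B))$, and this order is optimal when task sizes are bounded away from zero. We then design an algorithm whose leading coefficient is a Kullback--Leibler coefficient times the smallest task size, with a constant remainder per vehicle under arbitrary turnover. A matching lower bound shows that no policy can reduce this coefficient uniformly. When the task size distribution has at least polynomial mass near zero, the regret per vehicle is constant.
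\end{abstract}

\section{Introduction}
Vehicular edge computing (VEC) lets a \emph{task vehicle} (TaV) send computation to nearby \emph{service vehicles} (SeVs). The delay offered by an SeV is unknown and is observed only by using it, so the TaV faces a multi-armed bandit (MAB) problem. Two features set this problem apart. SeVs arrive and leave, and the cost of a wrong decision is proportional to the size of the current task.

Sun et al.\ \cite{sun} proposed the ALTO algorithm for this setting. They proved $O(B\ln T)$ regret for identical tasks and $B$ epochs, and $O(\ln T)$ regret for random tasks and one epoch. With both features present, they analyzed two SeVs with deterministic delays and periodic tasks, and left the general $O(B\ln T)$ bound as their Conjecture~1.

Even the conjectured bound is weak on a long trip. If new vehicles keep arriving, both $B$ and the total number $N$ of SeVs grow linearly in $T$. Then $B\ln T$ eventually exceeds the trivial bound $T$, and so does the $N\ln T$ bound known for sleeping bandits \cite{kns}. We therefore seek bounds that charge SeV $n$ according to its sojourn time $L_n$, with constants that do not depend on the traffic. The contributions are as follows.

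1) We prove the conjecture of \cite{sun}. ALTO has regret $O(N+\sum_n\ln L_n)$ for every arrival and departure pattern and every exploration weight $\beta\ge1/2$. This range of $\beta$ cannot be enlarged.

2) We show that the savings from exploring on small tasks survive arbitrary turnover. The leading coefficient of ALTO depends only on the sizes of the tasks used for exploration. The main tool is a decoupling lemma, which controls the competition among SeVs for these tasks.

3) We propose a quantile-based algorithm, QALTO, and prove that its leading coefficient is optimal as a uniform guarantee. If task sizes have at least polynomial mass near zero, its regret is $O(N)$, with no logarithmic factor.

Section~\ref{rel} reviews earlier work, and Section~\ref{sys} gives the model. The algorithms are described in Section~\ref{alg} and analyzed in Section~\ref{per}. Section~\ref{con} concludes, and the proofs are in the appendices.

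\section{Related Work}\label{rel}
\subsection{Bandits with Changing Arms}
For stochastic sleeping bandits with ordered means, Kleinberg et al.\ \cite{kns} obtain regret $O(\ln T\sum_i|\mu_{i+1}-\mu_i|^{-1})$, and show that it is essentially optimal for a fixed pool of arms. For identical tasks, the removal of $B$ is thus already due to them, as is the summation over successive gaps that we use. Mortal bandits are introduced in \cite{mortal}. A separate clock for each arm appears in \cite{bnaya,traca,sun}, with bounds that are summed over epochs. Arms that arrive and never leave are studied in \cite{zheng}. Apart from \cite{sun}, these works give all rounds the same weight.

\subsection{Input-Aware Exploration}
Wu et al.\ \cite{wu} introduce opportunistic bandits, in which an observed load multiplies the regret. For fixed arms, their coefficient of $\ln T$ is proportional to the mean load below a threshold, and their regret is bounded when a positive fraction of the rounds is free. A linear contextual version has an $O(\ln^2T)$ bound \cite{guo}. A budget of free exploration is studied in \cite{hou}, and adversarial offloading in \cite{cho}. Policies that randomize between greedy and exploratory steps appear in \cite{vaswani,jin}. We know of no earlier proof of the conjecture of \cite{sun}, nor of an input-aware bound in terms of sojourn times with an $O(N)$ remainder.

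We borrow several tools for fixed arms: Kullback--Leibler (KL) confidence bounds \cite{klucb}, testing an arm against the empirical leader \cite{dmed}, counting failures of optimism with a slack or an exponential moment \cite{ls,imed}, and the change of measure of \cite{lr}.

\section{System Model and Problem Formulation}\label{sys}
\subsection{Task Offloading Procedure}
We use the stochastic model of \cite{sun}. In period $t=1,\dots,T$, the TaV observes a finite nonempty candidate set $\cN(t)$ and an input size $x_t$. It selects $a_t\in\cN(t)$, suffers the delay $x_tu(t,a_t)$, and observes the bit offloading delay $u(t,a_t)$.

Units are chosen so that $x_t,u(t,n)\in[0,1]$. The delays of SeV $n$ are i.i.d.\ with unknown mean $\mu_n$, and are independent across SeVs. The inputs are i.i.d.\ and independent of the delays. They have distribution function $F$, quantile function $Q(v)=\inf\{x:F(x)\ge v\}$ and essential infimum $x_{\min}$.

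\subsection{Problem Formulation}
The TaV aims to minimize its expected total delay. The \emph{schedule} $\cN(1),\dots,\cN(T)$ is arbitrary, fixed in advance and unknown to the TaV. SeVs may leave and return.

An epoch is a maximal interval on which $\cN(t)$ is constant. Let $B$ be the number of epochs, $N$ the number of distinct SeVs, and $K=\max_t|\cN(t)|$. The \emph{sojourn time} $L_n$ is the number of periods from the first to the last appearance of SeV $n$, inclusive. Put $\Lambda=\sum_n\ln L_n$. Since $N\le KB$,
\begin{equation}\label{lam1}
N+\Lambda\le N\ln(eT)\le KB\ln(eT).
\end{equation}
If each SeV visits once, then $\sum_nL_n\le KT$. Jensen's inequality and the monotonicity of $y\ln(eKT/y)$ on $(0,KT]$ give
\begin{equation}\label{lam2}
N+\Lambda\le N\ln\frac{eKT}{N}\le KB\ln\frac{eT}{B}.
\end{equation}

\section{Learning-Based Task Offloading Algorithms}\label{alg}
Both algorithms break ties by the smallest label. Whenever some candidate has never been used, they select such a candidate. These at most $N$ \emph{initialization} periods depend only on the schedule, and so does the time $t_n$ at which SeV $n$ is first used. All other periods are called \emph{regular}.

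In a regular period, candidate $n$ has an \emph{age} $s_{t,n}=t-t_n\in[1,L_n]$. Its \emph{count} $k_{t,n}\ge1$ is the number of its uses before $t$, and $\bar u_{t,n}$ is the average bit delay observed in those uses.

\subsection{The ALTO Algorithm}
ALTO \cite{sun} has a weight $\beta$ (equal to $\beta_0$ of \cite{sun} in our units) and thresholds $0\le x^-\le x^+\le1$. The normalized input $\tilde x_t$ is $(x_t-x^-)/(x^+-x^-)$ clipped to $[0,1]$. If $x^+=x^-$, it is the indicator of $x_t>x^-$. In a regular period, ALTO selects the candidate minimizing
\begin{equation}\label{util}
\hat u_{t,n}=\bar u_{t,n}-\sqrt{\frac{\beta(1-\tilde x_t)\ln s_{t,n}}{k_{t,n}}}.
\end{equation}

\subsection{The QALTO Algorithm}
With fixed thresholds, all SeVs compete for the same small tasks, and the price of exploration stays fixed. QALTO instead reserves a band of input sizes for each count. Higher counts receive smaller and rarer tasks.

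Let $U_t=F(x_t-)+V_t\,(F(x_t)-F(x_t-))$, where the $V_t$ are independent and uniform on $(0,1)$. Then $U_t$ is uniform and $x_t=Q(U_t)$ almost surely. For $k\ge1$ set
\begin{equation}
g_k=e^{-k^{1/4}},\qquad \epsilon_k=k^{-1/3}.
\end{equation}
\emph{Band} $k$ is the interval $(g_{k+1},g_k]$, of length $\pi_k$.

Let $\kl(p,\theta)$ be the KL divergence between Bernoulli laws. For $p\le1$ and $\theta\ge0$, put $d(p,\theta)=\kl(p,\theta)$ if $p>\theta$, and $d(p,\theta)=0$ otherwise. This function is nondecreasing in $p$ and nonincreasing in $\theta$. The \emph{leader} $\ell_t$ is the candidate minimizing $\bar u_{t,n}$. A candidate $n$ with count $k$ is \emph{due} if
\begin{equation}\label{due}
k\,d(\bar u_{t,n}-2\epsilon_k,\ \bar u_{t,\ell_t}+2\epsilon_k)\le\ln s_{t,n},
\end{equation}
and its index is
\begin{equation}\label{J}
J_{t,n}=\min\{\theta\ge0:\ k\,d(\bar u_{t,n},\theta)\le\ln s_{t,n}\}.
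\end{equation}

\begin{algorithm}
\caption{QALTO: Quantile-Based Task Offloading}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Observe $\cN(t)$ and $x_t$, and compute $U_t$.
\If{some candidate has never been used}
\State Select such a candidate.
\ElsIf{$U_t$ lies in a band $k$ and some due SeV has count exactly $k$}
\State Select the due SeV of count $k$ with least $J_{t,n}$.
\Else
\State Select the leader $\ell_t$.
\EndIf
\State Update the count and average of the selected SeV.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and Signaling Overhead}
A period of QALTO takes $O(K)$ divergence evaluations and at most $K$ scalar root searches. No state is requested from the SeVs. The algorithm does not use $T$, $B$, $N$, the sojourn times or the gaps. Remark~\ref{rank} removes the need to know $F$.

\section{Performance Analysis}\label{per}
\subsection{Definition of Learning Regret}
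Let $\mu_t^*=\min_{n\in\cN(t)}\mu_n$, and let $\Delta_{t,n}=\mu_n-\mu_t^*$ for $n\in\cN(t)$. The learning regret is
\begin{equation}
R_T=\E\sum_{t=1}^Tx_t\Delta_{t,a_t}.
\end{equation}
Throughout, $\delta\in(0,1)$ is a lower bound on all positive $\Delta_{t,n}$.

Let $\Delta_n^{(1)}>\dots>\Delta_n^{(r_n)}$ be the distinct positive gaps of SeV $n$ during its sojourn, and let $\Delta_n^{(r_n+1)}=0$. With $h_{n,i}=\Delta_n^{(i)}-\Delta_n^{(i+1)}$ and $D_{n,i}=\kl(\mu_n,\mu_n-\Delta_n^{(i)})$, define
\begin{equation}\label{coef}
c_n=\sum_{i=1}^{r_n}\frac{h_{n,i}}{(\Delta_n^{(i)})^2},\qquad
c_n^*=\sum_{i=1}^{r_n}\frac{h_{n,i}}{D_{n,i}}.
\end{equation}
Both vanish if SeV $n$ is always optimal. Otherwise, Pinsker's inequality and comparison with $\int y^{-2}\,\mathrm dy$ give
\begin{equation}\label{cbound}
2c_n^*\le c_n\le 2/\Delta_n^{(r_n)}\le2/\delta .
\end{equation}
For an SeV with a single gap $\Delta_n$, we have $c_n=1/\Delta_n$.

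\subsection{Regret of ALTO under Dynamic SeV Set and Varying Input}
\begin{theorem}\label{t1}
Let $\beta\ge1/2$ and $\rho=\Pp\{x_t\le x^-\}>0$, and put $A=21N+40\beta\Lambda/\rho$. For every schedule, ALTO satisfies
\begin{equation}
R_T\le\min\big\{2A/\delta,\ 2\sqrt{AT}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a1}.
\end{proof}

By \eqref{lam1}, Theorem~\ref{t1} proves Conjecture~1 of \cite{sun}. The hypothesis $\rho>0$ is the one used there for a single epoch. By \eqref{lam2}, the bound improves to $O(B\ln(eT/B))$ when each SeV visits once. In that case, if $N=\lambda T$, the regret per period is $O(\lambda\ln(eK/\lambda))$ however long the trip lasts.

\begin{remark}
The weight $\beta=1/2$ is the default in the simulations of \cite{sun}, whose theorems take $\beta=2$. The conjecture fails for $0<\beta<1/2$ whenever $\E x_t>0$, by the usual argument for upper confidence bounds \cite{bubeck}. Let SeV~1 be Bernoulli with mean $1/2-y^2$, let SeV~2 have constant delay $1/2$, and put $k=\lceil\beta y^{-2}\ln T\rceil$. If the first $k$ delays of SeV~1 average more than $1/2+y$, it is used at most $k$ times. By Cram\'er's theorem, this has probability $T^{-b+o(1)}$, where $b=\beta y^{-2}\kl(1/2+y,1/2-y^2)$. Since $b\to2\beta<1$ as $y\to0$, the regret is polynomial in $T$ for small $y$.
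\end{remark}

\subsection{Leading Coefficient of ALTO}
Theorem~\ref{t1} deteriorates as $\rho$ decreases, so it does not yet show a benefit from input-awareness. The obstacle is specific to the joint problem. Suppose the best SeV has an unluckily high average. Large tasks are then misdirected until small tasks correct the estimate, and other SeVs may be using up those small tasks.

We need to show that unlucky estimates seldom coincide with this backlog, although both depend on the same history. The next lemma does so without any independence assumption. In its applications, $E_t$ describes an unlucky estimate, $H_t$ describes a backlog, and a job is one sample of one SeV.

\begin{lemma}\label{dec}
Let $\mathcal T$ be a finite set of periods and $p>0$. For $t\in\mathcal T$, let $E_t$ and $H_t$ be events with $\Pp(E_t)\le p$. Each job $i$ of a finite family has a deterministic window $W_i\subseteq\mathcal T$ and a random service time $\tau_i\in\mathcal T\cup\{\infty\}$, and at most one job is served per period. Suppose that $e_i\ge0$ and
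\begin{equation}\label{dechyp}
\Pp(\tau_i\ge t)\le\Pp(H_t)+e_i\quad\text{for all }t\in W_i.
\end{equation}
Then
\begin{multline}
\sum_i\sum_{t\in W_i}\Pp(\tau_i=t,\ E_t)\\
\le\sqrt p\sum_{t\in\mathcal T}\Pp(H_t)+\sum_i(\sqrt p+e_i).
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{adec}.
\end{proof}

Let $\kappa=\E[x_t\mid x_t\le x^-]$ if $x^+=x^-$, and $\kappa=x^+$ otherwise.

\begin{theorem}\label{t2}
Let $\beta\ge1/2$ and $\rho>0$. For every $\eta>0$ there is a constant $C$, depending only on $\eta,\beta,\rho,\delta$, such that for every schedule ALTO satisfies
\begin{equation}
R_T\le\sum_n(\kappa\beta c_n+\eta)\ln L_n+CN.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a2}.
\end{proof}

For comparison, take $\beta=2$ and $\kappa>0$, and disregard the arbitrarily small $\eta$. With identical inputs $x_0$, Theorem~1 of \cite{sun} charges an SeV $8x_0\ln T/\Delta_{t,n}$ in every epoch in which it is suboptimal. Theorem~\ref{t2} charges it at most $4x_0\ln L_n/\Delta_n^{(r_n)}$ in total. With one epoch and $x^+=x^-$, the coefficient $8\kappa/\Delta_n$ in Theorem~2 of \cite{sun} becomes $2\kappa/\Delta_n$.

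\subsection{Regret of QALTO}
Define $\Psi(y)=\sum_{1\le k\le y}Q(g_k)$, which bounds the total size of one task from each of the first $\lfloor y\rfloor$ bands.

\begin{theorem}\label{t3}
Suppose that also $\mu_n\ge\delta$ for all $n$. For every $\eta>0$ there is a constant $C$, depending only on $\eta$ and $\delta$, such that for every schedule QALTO satisfies
\begin{equation}\label{qmain}
R_T\le\sum_n\sum_{i=1}^{r_n}h_{n,i}\,\Psi\!\left(\frac{(1+\eta)\ln L_n}{D_{n,i}}\right)+CN.
\end{equation}
Consequently, with constants $C'$ that may also depend on $F$:

(1) For every $F$ and every $\eta>0$,
\begin{equation}\label{qopt}
R_T\le(x_{\min}+\eta)\sum_nc_n^*\ln L_n+C'N.
\end{equation}

(2) If $F(x)\ge bx^\alpha$ on $[0,1]$ for some $b,\alpha>0$, then
\begin{equation}\label{qconst}
R_T\le C'N.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a3}.
\end{proof}

Part (2) covers, for example, inputs uniform on $[0,1]$. No task is free in that case, yet the regret is $O(KB)$ regardless of $T$.

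\begin{remark}\label{rank}
Parts (1) and (2) can be achieved without knowing $F$. Let $o_t$ be the rank of $x_t$ among $x_1,\dots,x_t$, with ties broken by i.i.d.\ uniform labels, and use $U_t=(o_t-V_t)/t$. Sequential ranks are independent and uniform, so the $U_t$ are again i.i.d.\ uniform and the decisions have the same law. Only the bound $x_t\le Q(g_k)$ in band $k$ must be replaced.

Given $U_1,\dots,U_t$ and the delays, $x_t$ has the law of $Q(Y)$, where $Y$ is a uniform order statistic with mean $o_t/(t+1)\le U_t+1/t$. In band $k$ with $t\ge g_k^{-1/2}$, Markov's inequality bounds the conditional mean of $x_t$ by $Q(g_k^{1/4})+2g_k^{1/4}$. This tends to $x_{\min}$, and it is summable in case (2). The earlier periods in band $k$ have expected number at most $g_k^{1/2}$, which is summable.
\end{remark}

\subsection{Regret Lower Bound}
A \emph{platoon schedule} with parameters $(K,M,T_0)$ consists of $M$ successive groups of $K$ new SeVs. Each group lasts $K-1$ epochs of length $T_0$, and its members $i,\dots,K$ are present in its $i$th epoch. Thus $N=MK$, $B=M(K-1)$ and $T=BT_0$.

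\begin{theorem}\label{t4}
For every $K\ge2$ and $\eta\in(0,1)$, there is a $\delta>0$ such that the following holds for all sufficiently large $T_0$. For every $M\ge1$ and every policy, there are Bernoulli delays on the platoon schedule for which
\begin{equation}
R_T\ge(1-\eta)\,x_{\min}\sum_nc_n^*\ln L_n.
\end{equation}
All means are at least $\delta$, and any two means in a group differ by at least $\delta$. The policy may know the schedule and all inputs in advance.
\end{theorem}
\begin{proof}
See Appendix~\ref{a4}.
\end{proof}

Each group contains an SeV with $c_n^*\ge\delta/\ln(1/\delta)$, and $L_n\ge T/B$. Hence, for fixed $K$ and $x_{\min}>0$, the order $B\ln(T/B)$ is unavoidable. Letting $T_0$ grow shows that no policy satisfies \eqref{qopt} for all $\delta$ with a factor smaller than $x_{\min}$, however many groups it can learn from.

The order $N$ in \eqref{qconst} is also necessary. Take $K=2$, and assign the means $1/3$ and $2/3$ in random order in each group. The first period of each group then costs $\E[x_t]/6$ on average.

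\section{Conclusions}\label{con}
We have proved the conjectured regret bound for ALTO and strengthened it to one logarithmic charge per vehicle, determined by that vehicle's sojourn time. Reserving a band of input sizes for each count yields the optimal uniform leading coefficient, and constant regret per vehicle when very small tasks are frequent enough.

The optimality concerns guarantees that hold over all schedules, and a particular schedule may admit a smaller coefficient. The additive constants in Theorems~\ref{t2} and~\ref{t3} are large and not optimized. We have run no simulations and make no claim that QALTO outperforms ALTO on short sojourns.

\appendices
\section{Preliminaries}\label{a0}
We may assume that the $k$th use of SeV $n$ returns the $k$th term of an i.i.d.\ sequence. Let $m_{n,k}$ be the average of its first $k$ terms, so that $\bar u_{t,n}=m_{n,k_{t,n}}$. The subscript $*$ in period $t$ denotes the optimal candidate with the smallest label, which is deterministic. Initialization costs at most $N$. In the proofs of the upper bounds, periods and sums over $t$ refer to regular periods unless stated otherwise. We use five facts.

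\emph{(F1)} By Hoeffding's inequality, each of the events $m_{n,k}\ge\mu_n+y$ and $m_{n,k}\le\mu_n-y$ has probability at most $e^{-2ky^2}$ for $y>0$. An SeV is selected at most once with any given count, so
\begin{equation*}
\sum_t\Pp(\bar u_{t,a_t}\le\mu_{a_t}-y)\le N\sum_{k\ge1}e^{-2ky^2}\le\frac N{2y^2}.
\end{equation*}

\emph{(F2)} Kullback's refinement of Pinsker's inequality (see \cite{fht}) states that $\kl(p,q)\ge2(p-q)^2+\frac49(p-q)^4$.

\emph{(F3)} We have $\E\exp(k\,\kl(m_{n,k},\mu_n))\le k+1$ (see \cite{maurer}). Indeed, the integrand is convex in the samples, so it suffices to consider Bernoulli samples. The value $m_{n,k}=i/k$ then contributes at most $\binom ki(i/k)^i(1-i/k)^{k-i}\le1$.

\emph{(F4)} The ages of an SeV in different periods are distinct positive integers. Hence at most $y$ periods have $s_{t,n}\le y$.

\emph{(F5)} We have $\Delta_{t,n}=\sum_{i=1}^{r_n}h_{n,i}\mathbf 1\{\Delta_{t,n}\ge\Delta_n^{(i)}\}$.

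\section{Proof of Theorem \ref{t1}}\label{a1}
Write $w_{t,n}=\sqrt{\beta\ln s_{t,n}/k_{t,n}}$ and $I_{t,n}=\bar u_{t,n}-w_{t,n}$, so that $I_{t,n}\le\hat u_{t,n}\le\bar u_{t,n}$. Let $j_t$ minimize $I_{t,n}$. It is determined by the history before $t$, and $a_t=j_t$ when $x_t\le x^-$. Thus every event $E$ determined by that history satisfies
\begin{equation}\label{thin}
\Pp(E)\le\rho^{-1}\Pp(E,\ a_t=j_t).
\end{equation}
Also, $w_{t,n}\ge y>0$ forces $1\le k_{t,n}\le\beta\ln L_n/y^2$, so
\begin{equation}\label{wide}
\#\{t:\ w_{t,a_t}\ge y\}\le\beta\Lambda/y^2.
\end{equation}

Fix $\varepsilon>0$ and consider the four events
\begin{align*}
&\text{(i) } I_{t,*}>\mu_t^*+\varepsilon, &&\text{(ii) } w_{t,j_t}\ge\varepsilon,\\
&\text{(iii) } w_{t,a_t}\ge\varepsilon, &&\text{(iv) } \bar u_{t,a_t}\le\mu_{a_t}-\varepsilon.
\end{align*}
If none occurs, then
\begin{equation*}
\mu_{a_t}-2\varepsilon<I_{t,a_t}\le\hat u_{t,a_t}\le\hat u_{t,j_t}<I_{t,j_t}+\varepsilon\le\mu_t^*+2\varepsilon,
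\end{equation*}
and so $\Delta_{t,a_t}<4\varepsilon$. By \eqref{thin}, \eqref{wide} and (F1), events (ii)--(iv) occur in at most $[(1+1/\rho)\beta\Lambda+N/2]/\varepsilon^2$ periods in expectation.

Suppose (i) occurs with optimal SeV $n$ and count $k$, and put $Y=m_{n,k}-\mu_n-\varepsilon$. Then $Y>w_{t,n}\ge0$, and $\beta\ge1/2$ gives $s_{t,n}<e^{2kY^2}$. By (F4) and Hoeffding's inequality, the expected number of such periods is at most
\begin{align}
&\E\big[e^{2kY^2}\mathbf 1\{Y>0\}\big]\nonumber\\
&\quad\le e^{-2k\varepsilon^2}+\int_0^\infty4ky\,e^{2ky^2-2k(y+\varepsilon)^2}\,\mathrm dy\nonumber\\
&\quad=e^{-2k\varepsilon^2}\Big(1+\frac1{4k\varepsilon^2}\Big).\label{opt}
\end{align}
The sum of \eqref{opt} over $k\le L_n$ is at most $(3+\ln L_n)/(4\varepsilon^2)$. The sum over all $k\ge1$ is also finite, which we use in Appendix~\ref{a2}.

For $y\in(0,1]$, let $Z(y)$ be the expected number of periods, including initialization, with $\Delta_{t,a_t}\ge y$. Taking $\varepsilon=y/4$ gives
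\begin{equation*}
Z(y)\le N+\frac{20N+4\Lambda+16(1+1/\rho)\beta\Lambda}{y^2}\le\frac A{y^2}.
\end{equation*}
Now $R_T\le\int_0^1Z(y)\,\mathrm dy$. Since $Z(y)=Z(\delta)$ for $y\le\delta$, the integral is at most $2A/\delta$. Since $Z(y)\le T$, it is also at most $2\sqrt{AT}$.\qed

\section{Proof of Lemma \ref{dec}}\label{adec}
Consider the deterministic set $S=\{t:\Pp(H_t)>\sqrt p\}$. At most one job is served per period, so the periods in $S$ contribute at most
\begin{equation*}
\sum_{t\in S}\Pp(E_t)\le p|S|\le\sqrt p\sum_{t\in\mathcal T}\Pp(H_t).
\end{equation*}
If $W_i\setminus S$ is nonempty, let $t'$ be its first element. Outside $S$, job $i$ contributes at most $\Pp(\tau_i\ge t')\le\sqrt p+e_i$, by \eqref{dechyp}. Summing over the jobs proves the lemma.\qed

\section{Proof of Theorem \ref{t2}}\label{a2}
We keep the notation of Appendix~\ref{a1}. The constant $C$ may change from line to line and depends only on $\eta,\beta,\rho,\delta$. Choose $\varepsilon\in(0,\delta/4]$ so small that $\chi=(1-2\varepsilon/\delta)^{-2}$ satisfies $2\beta(\chi-1)/\delta\le\eta/2$. Events (i) and (iv) cost at most $CN$.

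Consider a period with $\Delta_{t,a_t}>0$ in which neither occurs. With $\sigma_t=\sqrt{1-\tilde x_t}$, we have $\hat u_{t,n}=(1-\sigma_t)\bar u_{t,n}+\sigma_tI_{t,n}$. As $\hat u_{t,a_t}\le\hat u_{t,*}$, at least one of the following holds:
\begin{itemize}
\item $\sigma_t>0$ and $I_{t,a_t}\le I_{t,*}$, whence $w_{t,a_t}>\Delta_{t,a_t}-2\varepsilon$;
\item $\bar u_{t,a_t}\le\bar u_{t,*}$, whence $\bar u_{t,*}\ge\mu_t^*+\delta/2$.
\end{itemize}

\emph{Step 1: Cost of exploration.} The first case implies the event
\begin{equation*}
G_t=\Big\{\sigma_t>0,\ \Delta_{t,a_t}>0,\ k_{t,a_t}\le\frac{\chi\beta\ln L_{a_t}}{\Delta_{t,a_t}^2}\Big\}.
\end{equation*}
If $x^+>x^-$, then $x_t\le\kappa$ on $G_t$. If $x^+=x^-$, then $a_t=j_t$ on $G_t$, and $G_t$ is the intersection of $\{x_t\le x^-\}$ with an event determined by the history. In either case,
\begin{equation*}
\E[x_t\Delta_{t,a_t}\mathbf 1_{G_t}]\le\kappa\,\E[\Delta_{t,a_t}\mathbf 1_{G_t}].
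\end{equation*}
At most $\chi\beta\ln L_n/(\Delta_n^{(i)})^2$ periods satisfy $G_t$, $a_t=n$ and $\Delta_{t,n}\ge\Delta_n^{(i)}$. By (F5) and \eqref{cbound}, the first case costs at most
\begin{equation*}
\chi\kappa\beta\sum_nc_n\ln L_n\le\kappa\beta\sum_nc_n\ln L_n+\eta\Lambda/2.
\end{equation*}
It remains to prove that
\begin{equation}\label{goal}
\sum_t\Pp(\bar u_{t,*}\ge\mu_t^*+\delta/2)\le\eta\Lambda/2+CN.
\end{equation}

\emph{Step 2: Optimism with a margin.} Put $\gamma=\delta^4/1440$. Suppose the optimal SeV is $n$, with count $k$ and $y=m_{n,k}-\mu_n\ge\delta/2$. If $I_{t,n}>\mu_n-4\gamma$, then by (F2),
\begin{align*}
\ln s_{t,n}&<2k(y+4\gamma)^2\le k(2y^2+20\gamma)\\
&\le k\,\kl(m_{n,k},\mu_n)-k\delta^4/72.
\end{align*}
By (F3) and (F4), the expected number of these periods is at most $N\sum_k(k+1)e^{-k\delta^4/72}\le CN$. We may therefore restrict \eqref{goal} to the events
\begin{equation*}
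X_t=\{\bar u_{t,*}\ge\mu_t^*+\delta/2,\ I_{t,*}\le\mu_t^*-4\gamma\}.
\end{equation*}

\emph{Step 3: Large counts.} Fix an integer $z\ge1$, and let $E_t=X_t\cap\{k_{t,*}>z\}$. Then $\Pp(E_t)\le p:=\sum_{k>z}e^{-k\delta^2/2}$. Let $H_t=\{I_{t,j_t}\le\mu_t^*-2\gamma\}$. On $H_t\cap\{a_t=j_t\}$, either $w_{t,a_t}\ge\gamma$ or $\bar u_{t,a_t}\le\mu_{a_t}-\gamma$. Hence \eqref{thin}, \eqref{wide} and (F1) give
\begin{equation}\label{busy}
\sum_t\Pp(H_t)\le\frac{\beta\Lambda+N/2}{\rho\gamma^2}.
\end{equation}

The jobs are the pairs $(n,k)$ with $1\le k\le\beta\ln L_n/(9\gamma^2)$. Job $(n,k)$ is served when $n$ is selected with count $k$. Its window consists of the periods with $n\in\cN(t)$ and
\begin{equation*}
\sqrt{\beta\ln s_{t,n}/k}\ge\Delta_{t,n}+3\gamma.
\end{equation*}
Suppose $t$ is in this window and the job was not served before $t$. Then $i=k_{t,n}\le k$. If $i\le\gamma^2k$, then $w_{t,n}\ge3$, so $I_{t,n}\le-2$ and $H_t$ occurs. If $i>\gamma^2k$ and $m_{n,i}\le\mu_n+\gamma$, then $I_{t,n}\le\mu_t^*-2\gamma$, and again $H_t$ occurs. Thus \eqref{dechyp} holds with
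\begin{equation*}
e_{(n,k)}=\sum_{i>\gamma^2k}e^{-2i\gamma^2},
\end{equation*}
and these errors sum to at most $CN$ over all jobs.

On $E_t\cap\{a_t=j_t\}$ we have $I_{t,a_t}\le\mu_t^*-4\gamma$. So either $\bar u_{t,a_t}\le\mu_{a_t}-\gamma$, or $w_{t,a_t}\ge\Delta_{t,a_t}+3\gamma$ and a job is served inside its window. Combining \eqref{thin}, (F1), Lemma~\ref{dec} and \eqref{busy}, we obtain
\begin{equation*}
\sum_t\Pp(E_t)\le\frac{2\beta\sqrt p}{\rho^2\gamma^2}\,\Lambda+CN.
\end{equation*}
Choose $z$ so that the coefficient of $\Lambda$ is at most $\eta/4$.

\emph{Step 4: Small counts.} Fix $s_0$ such that $w_0=\sqrt{\beta\ln s_0/z}>1$. By (F4), at most $Ns_0$ periods have $s_{t,*}\le s_0$. In any other period with $k_{t,*}\le z$,
\begin{equation*}
w_{t,j_t}\ge-I_{t,j_t}\ge-I_{t,*}\ge w_0-1.
\end{equation*}
By \eqref{thin} and \eqref{wide}, the expected number of these periods is at most $\beta\Lambda/(\rho(w_0-1)^2)$. For a sufficiently large $s_0$, depending only on $\eta,\beta,\rho,z$, this is at most $\eta\Lambda/4$. This proves \eqref{goal} and the theorem.\qed

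\section{Proof of Theorem \ref{t3}}\label{a3}
Here $C$ depends only on $\eta$ and $\delta$. By uniform continuity, there is an $\varepsilon\in(0,\delta/12]$ such that
\begin{equation}\label{cont}
(1+\eta)\,\kl(p-3\varepsilon,\theta+3\varepsilon)\ge\kl(p,\theta)
\end{equation}
on the compact set $\{(p,\theta):\delta\le\theta\le p-\delta,\ p\le1\}$.

\emph{Step 1: Cost of exploration.} Consider a period with $\bar u_{t,\ell_t}\le\mu_t^*+\varepsilon$ in which a suboptimal SeV $n$ of count $k$ is selected. The periods with $\bar u_{t,n}\le\mu_n-\varepsilon$ or $\epsilon_k>\varepsilon$ cost at most $CN$, by (F1) and because the latter condition bounds $k$.

In the other periods, $\bar u_{t,n}>\mu_t^*+\varepsilon$, so $n$ is not the leader. Hence $n$ is due and $U_t$ lies in band $k$, which gives $x_t\le Q(g_k)$. By \eqref{due}, $k\,\kl(\mu_n-3\varepsilon,\mu_t^*+3\varepsilon)\le\ln L_n$. If $\Delta_{t,n}\ge\Delta_n^{(i)}$, then \eqref{cont} yields $k\le(1+\eta)\ln L_n/D_{n,i}$. SeV $n$ is selected at most once with each count, so (F5) bounds the cost by the double sum in \eqref{qmain}.

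It remains to prove that
\begin{equation}\label{goal2}
\sum_t\Pp(\bar u_{t,\ell_t}>\mu_t^*+\varepsilon)\le CN.
\end{equation}

\emph{Step 2: Optimism.} For $0<\mu<\theta<p\le1$,
\begin{multline*}
\kl(p,\mu)-\kl(p,\theta)-\kl(\theta,\mu)\\
=(p-\theta)\ln\frac{\theta(1-\mu)}{\mu(1-\theta)}\ge0.
\end{multline*}
Suppose the optimal SeV is $n$, with count $k$ and $J_{t,n}>\mu_n+\epsilon_k$. Then $m_{n,k}>\mu_n+\epsilon_k$, and this identity and (F2) give
\begin{align*}
\ln s_{t,n}&<k\,\kl(m_{n,k},\mu_n+\epsilon_k)\\
&\le k\,\kl(m_{n,k},\mu_n)-2k^{1/3}.
\end{align*}
By (F3) and (F4), the expected number of these periods is at most $N\sum_k(k+1)e^{-2k^{1/3}}\le CN$. It therefore suffices to bound $\sum_k\sum_t\Pp(E_{t,k})$, where
\begin{equation*}
E_{t,k}=\{\bar u_{t,\ell_t}>\mu_t^*+\varepsilon,\ k_{t,*}=k,\ J_{t,*}\le\mu_t^*+\epsilon_k\}.
\end{equation*}
Since $\bar u_{t,*}\ge\bar u_{t,\ell_t}$, we have $\Pp(E_{t,k})\le e^{-2k\varepsilon^2}$.

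The event $E_{t,k}$ is determined by the history. On it the optimal SeV is due, by the monotonicity of $d$. If in addition $U_t$ lies in band $k$, the selected SeV has count $k$ and index at most $J_{t,*}$. Therefore
\begin{multline}\label{band}
\pi_k\sum_t\Pp(E_{t,k})\\
\le\sum_t\Pp(E_{t,k},\ k_{t,a_t}=k,\ J_{t,a_t}\le\mu_t^*+\epsilon_k).
\end{multline}
The right side is at most $N$, which handles the finitely many $k$ with $\epsilon_k>\varepsilon$.

\emph{Step 3: Decoupling within a band.} Fix $k$ with $\epsilon_k\le\varepsilon$. There is one job for each SeV $n$, served when $n$ is selected with count $k$. Its window $W_n$ consists of the periods with $n\in\cN(t)$, $\Delta_{t,n}>0$ and
\begin{equation}\label{win}
k\,d(\mu_n-\epsilon_k,\mu_t^*+\epsilon_k)\le\ln s_{t,n}.
\end{equation}
Suppose the event on the right of \eqref{band} occurs with $a_t=n$ and $|m_{n,k}-\mu_n|\le\epsilon_k$. Then $\mu_n\ge\bar u_{t,\ell_t}-\epsilon_k>\mu_t^*$, and the bound on $J_{t,n}$ gives \eqref{win}. Hence $t\in W_n$. The SeVs with $|m_{n,k}-\mu_n|>\epsilon_k$ contribute at most $2Ne^{-2k^{1/3}}$ to \eqref{band}.

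Let $H_t$ be the event that some due SeV has count at most $k$, or that $\bar u_{t,\ell_t}\le\mu_{\ell_t}-\epsilon_k$. If a due SeV has count $i$, an SeV of count $i$ is selected with conditional probability at least $\pi_i$, and there are at most $N$ such selections. The leader is selected with conditional probability at least $1-g_1>1/2$. Together with (F1), this gives
\begin{equation}\label{busy2}
\sum_t\Pp(H_t)\le N\Big(k^{2/3}+\sum_{i\le k}\pi_i^{-1}\Big).
\end{equation}

We now check \eqref{dechyp}. Suppose $t\in W_n$, job $n$ was not served before $t$, and $H_t$ fails. Then $i=k_{t,n}\le k$, SeV $n$ is not due, and
\begin{equation}\label{lead}
\bar u_{t,\ell_t}+2\epsilon_i\ge\mu_t^*+\epsilon_k\ge\delta.
\end{equation}
By \eqref{win} and (F2), $\ln s_{t,n}\ge2k(\delta-2\epsilon_k)^2\ge k\delta^2$. By \eqref{lead}, the left side of the test \eqref{due} for $n$ is at most $i\,d(1,\delta)=i\ln(1/\delta)$. Since $n$ is not due, $i>\xi k$, where $\xi=\delta^2/\ln(1/\delta)$.

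Moreover, $m_{n,i}>\mu_n+\epsilon_i$. Otherwise $\bar u_{t,n}-2\epsilon_i\le\mu_n-\epsilon_k$, and \eqref{win} and \eqref{lead} would make $n$ due. So \eqref{dechyp} holds with the error $\sum_{i>\xi k}e^{-2i^{1/3}}$ for every job.

Apply Lemma~\ref{dec} with $p=e^{-2k\varepsilon^2}$. Then \eqref{band} and \eqref{busy2} give
\begin{multline*}
\sum_t\Pp(E_{t,k})\le\frac N{\pi_k}\bigg[2e^{-2k^{1/3}}+\sum_{i>\xi k}e^{-2i^{1/3}}\\
+e^{-k\varepsilon^2}\Big(1+k^{2/3}+\sum_{i\le k}\pi_i^{-1}\Big)\bigg].
\end{multline*}
The mean value theorem gives $\pi_k\ge\frac14(k+1)^{-3/4}g_{k+1}$, so $\pi_k^{-1}=e^{O(k^{1/4})}$. The bracket is $e^{-\Omega(k^{1/3})}$, with constants depending only on $\varepsilon$ and $\delta$. The sum over $k$ is therefore at most $CN$. This proves \eqref{goal2} and \eqref{qmain}.

\emph{Step 4: Consequences.} Since $Q(g_k)\to x_{\min}$, for every $\eta'>0$ we have $\Psi(y)\le(x_{\min}+\eta')y+C'$. Also, $\sum_ih_{n,i}\le1$. Applying \eqref{qmain} with $\eta'$ in place of $\eta$, where $(1+\eta')(x_{\min}+\eta')\le x_{\min}+\eta$, gives (1). In case (2), $Q(g_k)\le(g_k/b)^{1/\alpha}$ is summable, so $\Psi$ is bounded.\qed

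\section{Proof of Theorem \ref{t4}}\label{a4}
Since $x_t\ge x_{\min}$, it suffices to bound the unweighted regret $\E\sum_t\Delta_{t,a_t}$, summed over all periods. The inputs may be treated as internal randomness of the policy.

First consider one group. Fix base means $0<\nu_1<\dots<\nu_K<1$. Let $\delta$ be at most half of $\nu_1$ and of every $\nu_{i+1}-\nu_i$. For $i<n$, alternative $(i,n)$ replaces $\nu_n$ by $\nu_i-\delta$. All these mean vectors have the required separation. Let the prior give mass $1-\omega$ to the base vector and divide $\omega\in(0,1)$ equally among the alternatives. Put
\begin{equation*}
c(\delta)=\sum_{1\le i<n\le K}\frac{\nu_{i+1}-\nu_i}{\kl(\nu_n,\nu_i-\delta)}.
\end{equation*}
For the base vector, $\sum_nc_n^*=c(0)$.

We claim that the prior mean of the regret is at least
\begin{equation}\label{bayes}
(1-\omega)(1-o(1))\,c(\delta)\ln T_0
\end{equation}
as $T_0\to\infty$, uniformly over policies. We may assume that this prior mean is at most $c(\delta)\ln T_0$. The regret under each vector is then $O(\ln T_0)$.

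Fix $i<n$. Let $\Pp_0$ and $\Pp_1$ be the laws of the first $i$ epochs under the base vector and under alternative $(i,n)$. Let $Z_{i,n}$ count the uses of $n$ in these epochs. Let $G$ be the event that $n$ is used in at least half of epoch $i$. In that epoch, $n$ is suboptimal under $\Pp_0$ and uniquely optimal under $\Pp_1$, by at least $\delta$ in both cases. So $\Pp_0(G)+\Pp_1(G^c)=O(\ln T_0/T_0)$.

The KL divergence of $\Pp_0$ from $\Pp_1$ is $\E_0[Z_{i,n}]\,\kl(\nu_n,\nu_i-\delta)$ \cite[Lemma~15.1]{ls}. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls} then states that
\begin{equation*}
\Pp_0(G)+\Pp_1(G^c)\ge\tfrac12\exp\big(-\E_0[Z_{i,n}]\,\kl(\nu_n,\nu_i-\delta)\big).
\end{equation*}
Hence $\E_0Z_{i,n}\ge(1-o(1))\ln T_0/\kl(\nu_n,\nu_i-\delta)$. Under the base vector, the gap of $n$ in epoch $j<n$ is $\sum_{i=j}^{n-1}(\nu_{i+1}-\nu_i)$. The regret under that vector thus equals $\sum_{i<n}(\nu_{i+1}-\nu_i)\E_0Z_{i,n}$, and \eqref{bayes} follows.

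By \eqref{cbound}, the prior mean of $\sum_nc_n^*\ln L_n$ is at most $(c(0)+\omega K/\delta)\ln(KT_0)$. Choose first $\delta$ small, then $\omega$ small, and then $T_0$ large. By \eqref{bayes}, the prior mean of
\begin{equation}\label{diff}
\E\sum_t\Delta_{t,a_t}-(1-\eta)\sum_nc_n^*\ln L_n
\end{equation}
is then nonnegative for every policy.

For $M$ groups, draw the mean vectors independently from this prior. Observations of earlier groups are independent of the current group, so they too act as internal randomness. The bound for one group therefore applies to each group, and the prior mean of \eqref{diff} over the whole schedule is nonnegative. Some realization of the means makes \eqref{diff} nonnegative, which proves the theorem.\qed

\begin{thebibliography}{99}
\bibitem{sun} Y. Sun, X. Guo, J. Song, S. Zhou, Z. Jiang, X. Liu, and Z. Niu, ``Adaptive learning-based task offloading for vehicular edge computing systems,'' \emph{IEEE Trans. Veh. Technol.}, vol. 68, no. 4, pp. 3061--3074, 2019.

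\bibitem{kns} R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, ``Regret bounds for sleeping experts and bandits,'' \emph{Machine Learning}, vol. 80, no. 2--3, pp. 245--272, 2010.

\bibitem{mortal} D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal, ``Mortal multi-armed bandits,'' in \emph{Proc. NIPS}, 2008.

\bibitem{bnaya} Z. Bnaya, R. Puzis, R. Stern, and A. Felner, ``Social network search as a volatile multi-armed bandit problem,'' \emph{HUMAN}, vol. 2, no. 2, pp. 84--98, 2013.

\bibitem{traca} S. Trac\`a, C. Rudin, and W. Yan, ``Reducing exploration of dying arms in mortal bandits,'' arXiv:1907.02571, 2019.

\bibitem{zheng} D. Zheng, X. Xu, and Y. Yang, ``Multi-armed bandits with arriving arms: Sequential screening, dynamic regret, and sublinear guarantees,'' arXiv:2606.09002, 2026.

\bibitem{wu} H. Wu, X. Guo, and X. Liu, ``Adaptive exploration-exploitation tradeoff for opportunistic bandits,'' in \emph{Proc. ICML}, 2018.

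\bibitem{guo} X. Guo, X. Wang, and X. Liu, ``AdaLinUCB: Opportunistic learning for contextual bandits,'' arXiv:1902.07802, 2019.

\bibitem{hou} Y. Hou, Z. Zhong, and V. Y. F. Tan, ``On the benefits of free exploration for regret minimization in multi-armed bandits,'' arXiv:2605.25789, 2026.

\bibitem{cho} B. Cho and Y. Xiao, ``Learning-based decentralized offloading decision making in an adversarial environment,'' \emph{IEEE Trans. Veh. Technol.}, vol. 70, no. 11, pp. 11308--11323, 2021.

\bibitem{vaswani} S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton, ``Old dog learns new tricks: Randomized UCB for bandit problems,'' arXiv:1910.04928, 2019.

\bibitem{jin} T. Jin, X. Yang, X. Xiao, and P. Xu, ``Thompson sampling with less exploration is fast and optimal,'' in \emph{Proc. ICML}, 2023.

\bibitem{klucb} A. Garivier and O. Capp\'e, ``The KL-UCB algorithm for bounded stochastic bandits and beyond,'' in \emph{Proc. COLT}, 2011.

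\bibitem{dmed} J. Honda and A. Takemura, ``An asymptotically optimal bandit algorithm for bounded support models,'' in \emph{Proc. COLT}, 2010.

\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{imed} J. Honda and A. Takemura, ``Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.

\bibitem{lr} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, no. 1, pp. 4--22, 1985.

\bibitem{bubeck} S. Bubeck, ``Bandits games and clustering foundations,'' Ph.D. dissertation, Universit\'e Lille 1, 2010.

\bibitem{fht} A. A. Fedotov, P. Harremo\"es, and F. Tops\o e, ``Refinements of Pinsker's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 6, pp. 1491--1498, 2003.

\bibitem{maurer} A. Maurer, ``A note on the PAC Bayesian theorem,'' arXiv:cs/0411099, 2004.
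\end{thebibliography}
\end{document}
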